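\documentclass{llncs}
\usepackage{amsmath,amssymb,times}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\ALCM}{\mathcal{ALCM}}
\newcommand{\ALCHOI}{\mathcal{ALCHOI}}
\newcommand{\ALCMin}{\mathcal{ALCM}^{\in}}
\newcommand{\BIG}{\mathcal{ALCHOIM}^{\in}}
\newcommand{\Lite}{\mathit{Lite}}
\newcommand{\Litein}{\mathit{Lite}\mathcal{M}^{\in}}
\newcommand{\Kb}{\mathcal{K}}
\newcommand{\Db}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\nm}[1]{\mathsf{#1}}
\newcommand{\Class}{\nm{Class}}
\newcommand{\has}{\nm{has}}
\newcommand{\Lev}{\nm{Lev}}
\newcommand{\Num}{\nm{Num}}
\newcommand{\Wrap}{\nm{Wrap}}
\newcommand{\Cell}{\nm{Cell}}
\newcommand{\Long}{\nm{Long}}
\newcommand{\Emp}{\nm{Emp}}
\newcommand{\Inh}{\nm{Inh}}
\newcommand{\Link}{\nm{Link}}
\newcommand{\Wit}{\nm{Wit}}
\newcommand{\Sel}{\nm{Sel}}
\newcommand{\Start}{\nm{Start}}
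\newcommand{\Dec}{\nm{Dec}}
\newcommand{\Val}{\nm{Val}}
\newcommand{\isempty}{\mathit{empty}}
\newcommand{\row}{\mathit{row}}
\newcommand{\col}{\mathit{col}}
\newcommand{\pred}{\mathit{pred}}
\newcommand{\less}{\mathit{less}}
\newcommand{\apart}{\mathrel{\#}}
\newcommand{\tp}{\nm{tp}}
\newcommand{\lk}{\nm{lk}}
\newcommand{\unfold}{\nm{set}}

\title{Undecidability and Expressive Power of Queries in the
Description Logic $\ALCM$ with Membership}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The description logic $\ALCM$ interprets meta-modelling by well-founded sets.
We add a built-in concept for classes and a built-in role for membership, and
show that entailment of unions of conjunctive queries becomes undecidable.
It is also undecidable for one fixed conjunctive query and one fixed ontology
that uses these two names in axioms common to OWL~2~QL and OWL~2~EL.
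More precisely, both languages express exactly the Boolean properties of
databases with unary and binary relations that are closed under homomorphisms
and have a recursively enumerable complement.
For all logics up to $\ALCHOI$, entailment is decidable again if we bound the
number of levels, drop well-foundedness, or drop extensionality.
\end{abstract}

\section{Introduction}

This work asks what it costs to interpret meta-modelling by actual sets.
In the approach of Motz, Rohrer and Severi \cite{MRS15}, an individual that
stands for a concept \emph{is} the set of instances of that concept.
Three features distinguish this approach. Classes with the same instances are
equal (\emph{extensionality}). Membership is \emph{well-founded}. The number of
levels of classes is finite, but is \emph{not fixed in advance}.

Mart\'inez, Rohrer and Severi proved that these features do not raise the
complexity of consistency: $\ALCM$ is ExpTime-complete, like $\ALC$
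\cite{MRS}. In $\ALCM$, however, one can speak only about the finitely many
classes named in the knowledge base. Other work on meta-modelling asks for
more: axioms about the instance relation itself, as with \texttt{rdf:type} in
OWL Full \cite{KKH16}, and conjunctive queries whose variables range over
classes \cite{DLR11,LLP16}. Each has been shown decidable under an intensional,
HiLog-style semantics. For OWL~2~QL, the data complexity of such queries is
even in $\mathrm{AC}^0$ \cite{LLP16}.

We show that the set semantics behaves very differently. We keep the models of
\cite{MRS} and add two reserved names: a concept $\Class$, and a role $\has$
that relates a class to its instances. Our contributions are these.

\begin{enumerate}
\item We prove that query entailment is undecidable, and in fact
$\Pi^0_1$-complete (Corollary~\ref{cor:undec}). This holds for $\ALC$ axioms
with a union of conjunctive queries. It also holds for a single conjunctive
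query and axioms of a form allowed in both OWL~2~QL and OWL~2~EL. The ontology
and the query can be fixed. We use no functionality, counting or transitivity,
and the queries contain no negation or inequality.

\item We determine the exact expressive power (Theorem~\ref{thm:main}).
A Boolean property of databases with unary and binary relations is expressible
in either language if and only if it is closed under homomorphisms and its
complement is recursively enumerable. Passing to $\ALCHOI$ adds nothing.

\item We prove that undecidability needs all three features
(Theorem~\ref{thm:dec}). For $\ALCHOI$ with the reserved names, entailment of
unions of conjunctive queries is decidable if the number of levels is given, if
well-foundedness is dropped, or if extensionality is dropped.
\end{enumerate}

Under the ordinary semantics, the lightweight ontologies of the first item
express only first-order properties of the data \cite{DLLite}, and $\ALC$
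ontologies express only properties in coNP \cite{BCLW}. Reading one role as
membership between well-founded sets takes both languages to all co-recursively
enumerable properties that are closed under homomorphisms.

\section{Querying Ontologies with Meta-modelling}

Two small examples show how the set semantics acts on classes that have no name.

\begin{example}\label{ex:ext}
Suppose that the population of an extinct species is a class without instances:
\[
\mathit{Extinct} \sqsubseteq \exists \mathit{population}.(\Class \sqcap \forall \has.\bot).
\]
The data say that the dodo is an extinct bird and that the thylacine is an
extinct mammal. Both populations are the empty set, so the query
\[
\exists x y z\,.\, \mathit{Bird}(x) \wedge \mathit{Mammal}(y) \wedge
\mathit{population}(x,z) \wedge \mathit{population}(y,z)
\]
is entailed. Without extensionality it is not. Thus extensionality can merge
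anonymous objects, although the ontology has no nominals or number restrictions.
\end{example}

\begin{example}\label{ex:chain}
Consider the axiom $Z \sqsubseteq \Class \sqcap \forall \has.Z$. If we could
also forbid an element of $Z$ to have two \emph{different} members, then
induction on membership would show that every element of $Z$ is one of
$\emptyset, \{\emptyset\}, \{\{\emptyset\}\}, \ldots$\,. We would have an
unbounded supply of objects that behave like nominals.
\end{example}

A model in which a query fails is a model in which certain patterns are
forbidden. A conjunctive query cannot say ``different'', so
Example~\ref{ex:chain} cannot be used directly. Our main idea is to build
numerals that contain, among their hereditary members, positive evidence that
they differ from all smaller numerals. Inequality below some rank then forces
the sets of that rank to have the intended members. Extensionality makes them
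the intended sets, and these sets supply the evidence needed at higher ranks.

\section{Description Logics and Conjunctive Queries}

In this section we fix notation and recall one result. A \emph{role} is a role
name or the inverse $R^-$ of a role name. The concepts of $\ALCHOI$ are
\[
C, D ::= A \mid \top \mid \bot \mid \{a\} \mid \neg C \mid C \sqcap D \mid
C \sqcup D \mid \forall R.C \mid \exists R.C .
\]
A Tbox is a finite set of inclusions $C \sqsubseteq D$ and $R \sqsubseteq S$.
An Abox is a finite set of assertions $C(a)$, $R(a,b)$, $a = b$ and $a \neq b$.
Interpretations $\I = (\Delta^\I, \cdot^\I)$ and models are defined as usual,
without the unique name assumption. The logic $\ALC$ omits nominals $\{a\}$,
inverse roles and role inclusions.

\begin{definition}[The Logic $\Lite$]
A $\Lite$ knowledge base has assertions $A(a)$ and $R(a,b)$, and axioms
\[
A \sqsubseteq B, \quad A \sqcap B \sqsubseteq \bot, \quad
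A \sqsubseteq \exists R.\top, \quad \exists R.\top \sqsubseteq A, \quad
\exists R^-.\top \sqsubseteq A, \quad R \sqsubseteq S,
\]
where $A, B$ are concept names and $R, S$ are role names.
\end{definition}

The fourth and fifth forms give the domain and the range of a role. All six
forms are available in OWL~2~QL and in OWL~2~EL.

A \emph{conjunctive query} (CQ) is an existentially closed conjunction of atoms
$A(x)$ and $R(x,y)$, where $A$ and $R$ are names and $x, y$ are variables.
A \emph{union of conjunctive queries} (UCQ) is a finite disjunction of CQs.
A \emph{match} is an assignment that satisfies all atoms of one disjunct.
When a query $q$ is understood, a \emph{countermodel} of a knowledge base is a
model of it in which $q$ has no match. The query is \emph{entailed} if there is
no countermodel.

\begin{theorem}[Calvanese, Eiter and Ortiz \cite{CEO09}]\label{thm:ceo}
Entailment of UCQs by $\ALCHOI$ knowledge bases is decidable.
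\end{theorem}

\section{Well-founded Sets and the Description Logic $\ALCMin$}

In this section we recall the semantics of \cite{MRS15,MRS} and add the
reserved names. Given a non-empty set $S_0$ of atomic objects, which are not
sets, let $S_{n+1} = S_n \cup \mathcal{P}(S_n)$. An \emph{Mbox} is a finite set
of axioms $a =_{\mathsf m} A$, where $a$ is an individual and $A$ is a concept
name.

For a description logic $\mathcal{L}$, a knowledge base of
$\mathcal{LM}^{\in}$ consists of a Tbox and an Abox of $\mathcal{L}$, together
with an Mbox. The reserved concept name $\Class$ and the reserved role name
$\has$ may be used like any other names.

\begin{definition}[Set Model]\label{def:model}
A \emph{set interpretation} is an interpretation $\I$ such that
$\Delta^\I \subseteq S_n$ for some $S_0$ and some $n \in \mathbb{N}$, and
\[
\Class^\I = \Delta^\I \cap \mathcal{P}(\Delta^\I), \qquad
\has^\I = \{ (x,y) \mid x \in \Class^\I,\ y \in x \}.
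\]
It is a \emph{set model} of $\Kb$ if it satisfies the Tbox and the Abox, and
$a^\I = A^\I$ for every $a =_{\mathsf m} A$ in the Mbox.
We write $\Kb \models q$ if $q$ has a match in every set model of $\Kb$.
\end{definition}

The \emph{classes} of $\I$, that is, the elements of $\Class^\I$, are thus the
objects of the domain that could be the interpretation of a concept. The two
equations place no restriction on the domain. So a knowledge base without
reserved names has the same models as in \cite{MRS}.

To separate the three features of the semantics, we also need an abstract
description of set models. Let $\Kb^\circ$ be the ordinary $\ALCHOI$ knowledge
base that consists of the Tbox and Abox of $\Kb$, the axiom
$\exists \has.\top \sqsubseteq \Class$, and
\[
\Class(a), \qquad A \equiv \exists \has^-.\{a\}
\qquad \text{for every } a =_{\mathsf m} A \text{ in } \Kb.
\]
In models of $\Kb^\circ$ the reserved names have no built-in meaning. We still
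call the elements of $\Class^\I$ classes, and the $\has$-successors of an
element its \emph{members}. Put $\Lev_0 = \neg\Class$ and
$\Lev_{k+1} = \forall \has.\Lev_k$.

\begin{definition}[Extensionality and Height]
A model of $\Kb^\circ$ is \emph{extensional} if different classes have
different sets of members. It has \emph{height at most $n$} if it satisfies
$\top \sqsubseteq \Lev_n$. It has \emph{finite height} if this holds for some
$n$ or, equivalently, if the lengths of its $\has$-paths are bounded.
\end{definition}

The next lemma is the Mostowski collapse, which is used in the same way in
\cite{MRS}.

\begin{lemma}[From Abstract Models to Sets]\label{lem:collapse}
$\Kb$ has a set countermodel with domain contained in $S_n$, for some $S_0$, if
and only if $\Kb^\circ$ has an extensional countermodel of height at most $n$.
\end{lemma}

\begin{proof}
A set model of $\Kb$ satisfies $\Kb^\circ$. It is extensional because its
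classes are subsets of its domain. The members of a set in $S_{k+1}$ lie in
$S_k$, so every element of the domain that lies in $S_k$ satisfies $\Lev_k$.

Conversely, take an extensional countermodel of height at most $n$. If $x$ is
not a class, let $\unfold(x)$ be an atomic object used for $x$ alone. If $x$ is
a class, let $\unfold(x) = \{\unfold(y) \mid y \text{ is a member of } x\}$.
By induction on $k$, the function $\unfold$ maps the elements that satisfy
$\Lev_k$ injectively into $S_k$. Indeed, two classes in $\Lev_{k+1}$ with the
same image have the same members by the induction hypothesis, and so are equal.
Transport the interpretation along $\unfold$. The resulting isomorphic copy
satisfies the two equations of Definition~\ref{def:model} and the Mbox. \qed
\end{proof}

A \emph{schema} $\Sigma$ is a finite non-empty set of concept and role names
that are not reserved. A \emph{$\Sigma$-database} $\Db$ is a finite set of
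assertions $A(a)$ and $R(a,b)$ with $A, R \in \Sigma$. Its individuals come from
a separate infinite supply, so they do not occur in the ontology to which it is
added. A \emph{homomorphism} from $\Db$ to a database or a structure is a map on
the individuals of $\Db$ that preserves its assertions.

\begin{definition}[Expressing a Property]
A \emph{property} is a set $Q$ of $\Sigma$-databases. It is \emph{closed under
homomorphisms} if $\Db' \in Q$ whenever some $\Db \in Q$ has a homomorphism to
$\Db'$. The pair $(\Kb,q)$ \emph{expresses} the property
$\{\Db \mid \Kb \cup \Db \models q\}$.
\end{definition}

\section{An Encoding of Finite Structures by Forbidden Patterns}

In this section we construct the ontologies and queries for the lower bounds.
We first introduce a small intermediate language and translate it into $\ALC$
and $\Lite$. We then use it to describe numerals and finite models of a
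first-order sentence.

\subsection{Specifications}

\begin{definition}[Specification]
A \emph{specification} $\Theta$ over $\Sigma$ uses finitely many new concept
names, called \emph{labels}, and new role names, called \emph{pointers}. It
consists of finitely many \emph{demands} $A \sqsubseteq \exists \has.B$, where
$A$ and $B$ are labels, and a finite non-empty set of \emph{patterns}.
A pattern is a conjunction of
\begin{itemize}
\item atoms over $\Sigma$, the labels, the pointers and $\has$,
\item negated atoms $\neg A(x)$, where $A$ is a label, and
\item atoms $\isempty(x)$, which mean $x = \emptyset$.
\end{itemize}
A \emph{solution} of $\Theta$ for $\Db$ is a set model of $\Db$ in which
\begin{enumerate}
\item every element is a class, and some element is non-empty;
\item every element has a $P$-successor, for every pointer $P$;
\item all demands hold and no pattern has a match.
\end{enumerate}
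\end{definition}

Two observations make it possible to translate specifications into $\Lite$.
A class is either empty or not, and both cases can be recognised by a positive
atom; this provides disjunction. Also, the empty class is unique, as in
Example~\ref{ex:ext}; this provides a nominal. We use the nominal to turn a
union into one conjunctive query, by the familiar device of supplying dummy
matches for all disjuncts but one (compare \cite{GIKK15,MO26}).

\begin{lemma}[Translation]\label{lem:translate}
For every specification $\Theta$ there are
\begin{enumerate}
\item[(a)] an $\ALCMin$ knowledge base $\Kb$ and a UCQ $q$, and
\item[(b)] a $\Litein$ knowledge base $\Kb$ and a CQ $q$, where $q$ has no
reserved names,
\end{enumerate}
such that, for every $\Sigma$-database $\Db$, we have
$\Kb \cup \Db \not\models q$ if and only if $\Theta$ has a solution for $\Db$.
In both cases the Mbox is empty, and a finite solution yields a finite
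countermodel.
\end{lemma}

\begin{proof}
(a) Let $\Kb$ contain $\top \sqsubseteq \Class$, the assertion $\has(e,o)$, the
demands, and $\top \sqsubseteq \exists P.\top$ for every pointer $P$. Add
$\Emp \equiv \forall\has.\bot$, and $\bar A \equiv \neg A$ for every label $A$.
Let $q$ be the disjunction of the patterns, with $\Emp$ in place of $\isempty$
and $\bar A$ in place of $\neg A$. Up to the new names, the countermodels are
the solutions.

\smallskip
(b) We use new concept names $\Emp$ and $\Inh$, for empty and inhabited classes.
We also use a new role name $\Link$, a role name $T_A$ for each label $A$, and a
role name $\Wit_\delta$ for each demand $\delta$. The knowledge base contains:
\begin{enumerate}
\item $A \sqsubseteq \Class$ for each concept name $A \in \Sigma$;
\item $\exists R.\top \sqsubseteq \Class$ and
$\exists R^-.\top \sqsubseteq \Class$, whenever $R$ is a role name in $\Sigma$,
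a pointer, $\has$, $\Link$ or some $T_A$;
\item $\Class \sqsubseteq \exists R.\top$, whenever $R$ is a pointer, $\Link$ or
some $T_A$;
\item $\Emp \sqsubseteq \Class$, \ $\exists\has.\top \sqsubseteq \Inh$, \
$\Emp \sqcap \Inh \sqsubseteq \bot$, \ $\exists\Link^-.\top \sqsubseteq \Emp$, \
$\Emp(o)$ and $\has(e,o)$;
\item $\Inh \sqsubseteq \exists\Wit_\delta.\top$ and
$\Wit_\delta \sqsubseteq \has$ for each demand $\delta$.
\end{enumerate}
For each demand $\delta = (A \sqsubseteq \exists\has.B)$, add to the patterns of
$\Theta$ the two conjunctions
\begin{equation}\label{eq:demand}
A(x) \wedge \isempty(x), \qquad A(x) \wedge \Wit_\delta(x,y) \wedge \neg B(y).
\end{equation}
In all of them, replace $\isempty(x)$ by $\Emp(x)$. For each label $A$, replace
$A(x)$ by $T_A(x,z) \wedge \Inh(z)$ and $\neg A(x)$ by
$T_A(x,z) \wedge \Emp(z)$, with a new variable $z$ each time. Call the results
$p_1, \ldots, p_s$, and rename their variables apart. For $\Link$, and for each
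name $X$ that occurs in some $p_j$, take a new name $X'$. Complete $\Kb$ with:
\begin{enumerate}
\setcounter{enumi}{5}
\item $X \sqsubseteq X'$, and the assertion $X'(d)$ or $X'(d,d)$, for each
such $X$;
\item $\Sel_i(h_i,o)$ and $\Sel_j(h_i,d)$ for $1 \le i,j \le s$ with $j \neq i$,
\end{enumerate}
where the $\Sel_j$ are new role names and $d, h_1, \ldots, h_s$ are new
individuals. Let $p_j'$ be $p_j$ with all names primed, and let $q$ be the
existential closure of
\[
\bigwedge_{j=1}^{s} \Bigl( \Sel_j(h,u_j) \wedge p'_j \wedge
\bigwedge_{x \text{ in } p_j} \Link'(x,u_j) \Bigr).
\]

Suppose that $\I$ is a set countermodel of $\Kb \cup \Db$, and put
$V = \Class^\I$. By items 1 and 2, $V$ contains the individuals of $\Db$ and is
closed under members and under all the roles of item 2. By item 4,
$\Emp^\I = \{\emptyset\} = \{o^\I\}$, and every non-empty class is in
$\Inh^\I$. In particular, every element of $V$ has the $\Link$-successor $o^\I$.
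No $p_i$ has a match in $V$. Otherwise we could extend it to a match of $q$ by
sending $h$ to $h_i^\I$, $u_i$ to $o^\I$ and all remaining variables to $d^\I$.

Restrict $\I$ to $V$, and let a label $A$ hold of the elements that have a
$T_A$-successor in $\Inh^\I$. Every other element has the $T_A$-successor
$\emptyset$. Hence a match of a pattern, or of a conjunction in
\eqref{eq:demand}, would give a match of some $p_i$ in $V$. So there is none.
Now let $\delta = (A \sqsubseteq \exists\has.B)$ be a demand and let $x$ have
label $A$. By \eqref{eq:demand}, $x$ is non-empty. By item 5 it has a
$\Wit_\delta$-successor, which is a member of $x$, and by \eqref{eq:demand} this
member has label $B$. The pointers are total by item 3, and $e^\I$ is non-empty.
We have obtained a solution.

Conversely, let $\J$ be a solution. Its domain contains $\emptyset$, and it
contains $\{\emptyset\}$ as its non-empty element of least rank. Interpret $o$
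and $e$ by these two sets. Let $\Emp$ hold of $\emptyset$ and $\Inh$ of the
other elements. Give each $x \in \Delta^\J$ the single $\Link$-successor
$\emptyset$. Give it the single $T_A$-successor $\{\emptyset\}$ if
$x \in A^\J$, and $\emptyset$ otherwise. For
$\delta = (A \sqsubseteq \exists\has.B)$, let $\Wit_\delta$ select one member of
each non-empty $x$, chosen in $B^\J$ if $x \in A^\J$. Finally, add
$d, h_1, \ldots, h_s$ as distinct atomic objects, and give the primed names and
the $\Sel_j$ the least interpretations allowed by items 6 and 7. The result is a
set model of $\Kb \cup \Db$.

A match of $q$ in this model sends $h$ to some $h_i$, hence $u_i$ to
$\emptyset$, and hence all variables of $p_i$ into $\Delta^\J$. There each $X'$
agrees with $X$. So we obtain a match of a pattern in $\J$, or a match of a
conjunction in \eqref{eq:demand}. The first is impossible because $\J$ is a
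solution. The second is excluded by the demands and the choice of
$\Wit_\delta$. \qed
\end{proof}

\subsection{Numerals}

\begin{definition}[Numerals, Wrappers and Cells]
The \emph{numerals} $n_i$, the \emph{wrappers} $w_i$ and the \emph{cells}
$c_{i,j}$, for $0 \le j \le i$, are the following sets:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
n_0 = \emptyset, & w_i = \{n_i\}, & c_{i,0} = \{n_i, w_0\}, \\[2pt]
n_{i+1} = \{c_{i,i}\}, & & c_{i,j+1} = \{n_i, w_{j+1}, c_{i,j}\} \quad (j < i).
\end{array}
\]
\end{definition}

The numerals have increasing ranks, so they are distinct, and so are the
wrappers. The cell $c_{i,i}$ has the two distinct members $n_i$ and $\{n_i\}$,
so it is not a numeral. It follows that no numeral is a wrapper. Every cell
therefore has at least two members, and the three families are disjoint.
A cell contains exactly one numeral and exactly one wrapper, and these determine
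its indices.

We use the labels $\Num$, $\Wrap$, $\Cell$ and $\Long$, and the following
abbreviations. Variables that occur only on the right are new at each use.
\[
\begin{array}{lcl}
\row(c,x) & := & \Cell(c) \wedge \has(c,x) \wedge \Num(x) \\
\col(c,y) & := & \Cell(c) \wedge \has(c,w) \wedge \Wrap(w) \wedge \has(w,y) \wedge \Num(y) \\
\pred(x,y) & := & \Num(x) \wedge \has(x,c) \wedge \row(c,y) \\
\less(y,x) & := & \pred(x,x') \wedge \row(c,x') \wedge \col(c,y)
\end{array}
\]
For $j < i$, the intended witness for $\less(n_j,n_i)$ is the cell $c_{i-1,j}$,
which is a hereditary member of $n_i$. A pattern that contains $x \apart y$
stands for two patterns, one with $\less(x,y)$ and one with $\less(y,x)$.
Figure~\ref{fig:num} defines the specification $\Theta_{\mathrm{num}}$.

\begin{figure}[t]
\textbf{Demands}
\[
\begin{array}{l@{\qquad}l}
\Wrap \sqsubseteq \exists\has.\Num & \Cell \sqsubseteq \exists\has.\Num \\
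\Long \sqsubseteq \exists\has.\Cell & \Cell \sqsubseteq \exists\has.\Wrap
\end{array}
\]
\textbf{Patterns}
\[
\begin{array}{l@{\quad}l}
(\mathrm{N}1) & \Num(x) \wedge \has(x,y) \wedge \neg\Cell(y) \\
(\mathrm{N}2) & \Wrap(x) \wedge \has(x,y) \wedge \neg\Num(y) \\
(\mathrm{N}3) & \Cell(x) \wedge \has(x,y) \wedge \neg\Num(y) \wedge \neg\Wrap(y) \wedge \neg\Cell(y) \\
(\mathrm{N}4) & \Wrap(x) \wedge \has(x,y) \wedge \has(x,z) \wedge y \apart z \\
(\mathrm{N}5) & \row(c,y) \wedge \row(c,z) \wedge y \apart z \\
(\mathrm{N}6) & \col(c,y) \wedge \col(c,z) \wedge y \apart z \\
(\mathrm{N}7) & \row(c,y) \wedge \col(c,z) \wedge \less(y,z) \\
(\mathrm{N}8) & \col(c,y) \wedge \isempty(y) \wedge \has(c,c') \wedge \Cell(c') \\
(\mathrm{N}9) & \col(c,y) \wedge \has(y,z) \wedge \neg\Long(c) \\
(\mathrm{N}10) & \has(c,c') \wedge \row(c,y) \wedge \row(c',z) \wedge y \apart z \\
(\mathrm{N}11) & \has(c,c') \wedge \col(c,y) \wedge \pred(y,y') \wedge \col(c',z) \wedge y' \apart z \\
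(\mathrm{N}12) & \Num(x) \wedge \has(x,c) \wedge \has(x,c') \wedge \row(c,y) \wedge \col(c',z) \wedge y \apart z
\end{array}
\]
\caption{The specification $\Theta_{\mathrm{num}}$}
\label{fig:num}
\end{figure}

\subsection{Finite Models of a Sentence}

Let $\tau \supseteq \Sigma$ be a finite relational signature, and let
\begin{equation}\label{eq:phi}
\varphi = \forall v_1 \ldots v_k\, \exists v_{k+1} \ldots v_l\ \psi
\qquad (2 \le k \le l)
\end{equation}
be a $\tau$-sentence, where $\psi$ is quantifier-free and may use equality.
Let $\mathit{At}$ be the set of all atomic $\tau$-formulas, including
equalities, in the variables $v_1, \ldots, v_l$.

Every element $t$ of a solution will represent an assignment of numerals to
$v_1, \ldots, v_l$, by means of pointers $P_1, \ldots, P_l$. For each
$\alpha \in \mathit{At}$, a label $[\alpha]$ records whether $\alpha$ is true
under this assignment. The pointer $\Start$ leads to an assignment that gives
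the greatest numeral to $v_1, \ldots, v_k$. For $i \le k$, the pointer $\Dec_i$
decreases the value of $v_i$. The pointer $\Val$ maps the database to the
numerals. The specification $\Theta_\varphi$ consists of
$\Theta_{\mathrm{num}}$ and the patterns of Figure~\ref{fig:fo}.

\begin{figure}[t]
\[
\begin{array}{l@{\quad}l}
(\mathrm{F}1) & P(t,x) \wedge \neg\Num(x), \quad P \in \{P_1, \ldots, P_l, \Val\} \\[2pt]
(\mathrm{F}2) & \Start(t,s) \wedge P_i(s,x) \wedge \less(x,y), \quad i \le k \\[2pt]
(\mathrm{F}3) & \Dec_i(t,s) \wedge P_i(t,x) \wedge \pred(x,x') \wedge P_i(s,y) \wedge x' \apart y, \quad i \le k \\[2pt]
(\mathrm{F}4) & \Dec_i(t,s) \wedge P_j(t,x) \wedge P_j(s,y) \wedge x \apart y, \quad i,j \le k,\ i \neq j \\[2pt]
(\mathrm{F}5) & [v_i = v_j](t) \wedge P_i(t,x) \wedge P_j(t,y) \wedge x \apart y, \quad i,j \le l \\[2pt]
(\mathrm{F}6) & \neg[v_i = v_j](t) \wedge P_i(t,x) \wedge P_j(t,x), \quad i,j \le l \\[2pt]
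(\mathrm{F}7) & [R(v_{i_1}, \ldots, v_{i_r})](t) \wedge \neg[R(v_{j_1}, \ldots, v_{j_r})](s) \\
 & \quad {} \wedge \bigwedge_{h \le r} \bigl( P_{i_h}(t,y_h) \wedge P_{j_h}(s,y_h) \bigr),
   \quad R \in \tau,\ \text{all } i_h, j_h \le l \\[2pt]
(\mathrm{F}8) & \bigwedge_{\alpha \in X} [\alpha](t) \wedge \bigwedge_{\alpha \in \mathit{At} \setminus X} \neg[\alpha](t), \\
 & \quad \text{for each } X \subseteq \mathit{At} \text{ that falsifies } \psi \text{ when taken as the set of true atoms} \\[2pt]
(\mathrm{F}9) & R(y_1, \ldots, y_r) \wedge \neg[R(v_1, \ldots, v_r)](t) \\
 & \quad {} \wedge \bigwedge_{h \le r} \bigl( \Val(y_h,z_h) \wedge P_h(t,z_h) \bigr),
   \quad R \in \Sigma \text{ of arity } r \in \{1,2\}
\end{array}
\]
\caption{The additional patterns of $\Theta_\varphi$}
\label{fig:fo}
\end{figure}

\section{Correctness of the Encoding}

In this section we prove that $\Theta_\varphi$ describes the finite models of
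$\varphi$.

\begin{theorem}[Correctness of the Encoding]\label{thm:correct}
The specification $\Theta_\varphi$ has a solution for $\Db$ if and only if
$\Db$ has a homomorphism to a finite model of $\varphi$. In that case it has a
finite solution.
\end{theorem}

The two directions are Lemma~\ref{lem:sound} (Soundness) and
Lemma~\ref{lem:complete} (Completeness). The main step is to show that no
solution gives the label $\Num$ to an unintended set. After that, $\apart$ can
be used as inequality between numerals.

\subsection{Soundness}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\I$ be a solution of a specification that contains $\Theta_{\mathrm{num}}$.
\begin{enumerate}
\item $\Num^\I$ consists of numerals, $\Wrap^\I$ of wrappers, and $\Cell^\I$ of
cells.
\item If $n_i \in \Num^\I$ and $j < i$, then $n_j \in \Num^\I$, and both
$\pred(n_i,n_{i-1})$ and $\less(n_j,n_i)$ hold in $\I$.
\end{enumerate}
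\end{lemma}

\begin{proof}
Call an element \emph{correct} if it is a numeral in case it has label $\Num$, a
wrapper in case it has label $\Wrap$, and a cell in case it has label $\Cell$.
Call it \emph{good} if it and all its hereditary members are correct.

Suppose that a good element has one of these three labels. By (N1)--(N3), each
of its hereditary members has one of them too. Since the three families are
disjoint, that label is the label of the member's own family. This has two
consequences.
\begin{itemize}
\item[(i)] A good element $c_{i,j}$ of $\Cell^\I$ satisfies $\row(c_{i,j},n_i)$
and $\col(c_{i,j},n_j)$.
\item[(ii)] Part 2 holds for every good $n_i \in \Num^\I$, because
$c_{i-1,i-1}$, $c_{i-1,j}$, $n_{i-1}$ and $n_j$ are hereditary members of $n_i$.
Hence $y \apart z$ holds for any two different good elements $y, z$ of
$\Num^\I$.
\end{itemize}
It remains to prove that every element $x$ is good. We use induction on
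membership. Assume that all members of $x$ are good. We show that $x$ is
correct. Recall that $x$ is a class, so its members are exactly its
$\has$-successors.

\begin{description}
\item[Case $x \in \Wrap^\I$.]
The set $x$ has a member by a demand. All its members are in $\Num^\I$ by (N2).
They are equal by (N4) and (ii). So $x = \{n_j\} = w_j$ for some $j$.

\item[Case $x \in \Cell^\I$.]
By the demands, $x$ has a member $n_i \in \Num^\I$ and a member
$w_j \in \Wrap^\I$. By (N5) and (ii), $n_i$ is its only member in $\Num^\I$.
By (N2), (N6) and (ii), $w_j$ is its only member in $\Wrap^\I$. By (N7) and
(ii), $j \le i$. By (N3), any other member of $x$ is in $\Cell^\I$.

If $j = 0$, then (N8) excludes members in $\Cell^\I$, so
$x = \{n_i, w_0\} = c_{i,0}$.

If $j > 0$, then $x \in \Long^\I$ by (N9), so $x$ has a member in $\Cell^\I$.
Let $c_{i',j'}$ be any such member. Using (i) and (ii), we get $i' = i$ from
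(N10) and $j' = j-1$ from (N11). So $x = \{n_i, w_j, c_{i,j-1}\} = c_{i,j}$.

\item[Case $x \in \Num^\I$.]
If $x$ is empty, then $x = n_0$. Otherwise its members are in $\Cell^\I$ by
(N1). Let $c_{i,j}$ and $c_{i',j'}$ be any two of them, possibly equal. Then
$i = j'$ by (N12), (i) and (ii). Hence all indices of all members of $x$ are the
same, and $x = \{c_{i,i}\} = n_{i+1}$. \qed
\end{description}
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
If $\Theta_\varphi$ has a solution for $\Db$, then $\Db$ has a homomorphism to a
finite model of $\varphi$.
\end{lemma}

\begin{proof}
Let $\I$ be a solution. For each pointer $P$ and each element $t$, choose one
$P$-successor and call it $P(t)$. By (F1), all values $P_i(t)$ and $\Val(t)$ are
in $\Num^\I$. By Lemma~\ref{lem:rigid}, any two different elements of $\Num^\I$
are related by $\apart$.

Take any $t$ and put $s = \Start(t)$. By (F2) and Lemma~\ref{lem:rigid}, each of
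$P_1(s), \ldots, P_k(s)$ is the greatest numeral in $\Num^\I$. So
$\Num^\I = \{n_0, \ldots, n_m\}$ for some $m$.

Write $\bar P(t) = (P_1(t), \ldots, P_k(t))$. Suppose that $i \le k$ and
$P_i(t) = n_{j+1}$. By (F3) and (F4), $\bar P(\Dec_i(t))$ is obtained from
$\bar P(t)$ by changing the $i$-th entry to $n_j$. Starting from $s$, we see that
every $k$-tuple over $\Num^\I$ is $\bar P(t)$ for some $t$.

Define a $\tau$-structure $\B$ with universe $\Num^\I$. The relation $R^\B$
consists of all tuples $(P_{i_1}(t), \ldots, P_{i_r}(t))$ such that $t$ has the
label $[R(v_{i_1}, \ldots, v_{i_r})]$. By (F5)--(F7), an element $t$ has the
label $[\alpha]$ if and only if $\alpha$ is true in $\B$ under the assignment
$v_i \mapsto P_i(t)$. By (F8), this assignment satisfies $\psi$. Since every
$k$-tuple is represented, $\B \models \varphi$.

Finally, let $R(a_1, \ldots, a_r) \in \Db$. As $r \le 2 \le k$, there is an
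element $t$ with $P_h(t) = \Val(a_h^\I)$ for all $h \le r$. By (F9), $t$ has the
label $[R(v_1, \ldots, v_r)]$. Hence $a \mapsto \Val(a^\I)$ is a homomorphism
from $\Db$ to $\B$. \qed
\end{proof}

\subsection{Completeness}

\begin{lemma}[Completeness]\label{lem:complete}
If $\Db$ has a homomorphism $f$ to a finite model $\B$ of $\varphi$, then
$\Theta_\varphi$ has a finite solution for $\Db$.
\end{lemma}

\begin{proof}
We may assume that the universe of $\B$ is $\{n_0, \ldots, n_m\}$. Let $X$
consist of $n_m$ and its hereditary members. The domain of the solution $\J$ is
$X$ together with the first $(m+1)^k$ sets in the sequence
$\{n_m\}, \{\{n_m\}\}, \ldots$\,. These further sets are not in $X$, because
their ranks are too large. The domain is finite, and all its elements are
classes.

Let $\Num$, $\Wrap$ and $\Cell$ hold of exactly the numerals, wrappers and cells
in $X$, and let $\Long$ hold of the cells $c_{i,j} \in X$ with $j > 0$. The
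demands are satisfied. Moreover:
\begin{itemize}
\item $\row$ and $\col$ hold exactly of the pairs $(c_{i,j},n_i)$ and
$(c_{i,j},n_j)$, respectively, with $j \le i < m$;
\item $\pred$ holds exactly of the pairs $(n_i,n_{i-1})$ with $1 \le i \le m$;
\item $\less$ holds exactly of the pairs $(n_j,n_i)$ with $j < i \le m$.
\end{itemize}
In particular, $\apart$ relates only different numerals. By the definition of
the three families, none of (N1)--(N12) has a match.

Assign to each element $t$ a $k$-tuple $\bar P(t)$ over $\B$, in such a way that
every $k$-tuple is used. Extend it to a tuple $(P_1(t), \ldots, P_l(t))$ that
satisfies $\psi$ in $\B$. Give $t$ the labels $[\alpha]$ of the atoms that are
true of this tuple. Let $\Start(t)$ be an element with $k$-tuple
$(n_m, \ldots, n_m)$. If $P_i(t) = n_0$, let $\Dec_i(t) = t$. Otherwise let
$\Dec_i(t)$ be an element whose $k$-tuple is $\bar P(t)$ with the $i$-th entry
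decreased by one. Let $\Val$ be the identity on $\Num^\J$ and have value $n_0$
elsewhere. Interpret each $R \in \Sigma$ as $R^\B$ and each individual $a$ of
$\Db$ as $f(a)$. Then $\J$ satisfies $\Db$.

Patterns (F1)--(F4) have no match by the choice of the pointers. Patterns
(F5)--(F7) and (F9) have none because the labels record truth in $\B$. Pattern
(F8) has none because every chosen tuple satisfies $\psi$. \qed
\end{proof}

\section{Decision Procedures for Three Variants of the Semantics}

In this section we show that giving up any one of the three features restores
decidability. The first part of the theorem also provides the upper bound for
the full semantics.

\begin{theorem}[Decidable Variants]\label{thm:dec}
Given an $\BIG$ knowledge base $\Kb$ and a UCQ $q$, it is decidable whether $q$
has a match
\begin{enumerate}
\item[(a)] in all set models of $\Kb$ with domain contained in $S_n$, where $n$
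is part of the input and $S_0$ is arbitrary;
\item[(b)] in all extensional models of $\Kb^\circ$, well-founded or not;
\item[(c)] in all models of $\Kb^\circ$ of finite height, extensional or not.
\end{enumerate}
\end{theorem}

We assume that $\Kb$ contains an individual. The interpretations of its
individuals are called the \emph{named} elements.

\subsection{A Bounded Number of Levels}

Extensionality cannot be stated in $\ALCHOI$. The following weaker condition can
be stated, once its size is fixed.

\begin{definition}[Core]
A \emph{core} of a model of $\Kb^\circ$ is a finite set $F$ of elements that
contains the named elements and satisfies:
\begin{enumerate}
\item[(C1)] different classes in $F$ have different sets of members;
\item[(C2)] every class outside $F$ has a member outside $F$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:unravel}
If $\Kb^\circ$ has a countermodel with a core, then it has an extensional
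countermodel.
\end{lemma}

\begin{proof}
Let $F$ be a core of the countermodel $\I$. The domain of $\J$ is the disjoint
union of $F$ and the set of non-empty finite words over
$\Delta^\I \setminus F$. Let $\pi$ fix $F$ and send each word to its last
letter. Two elements are \emph{adjacent} if at least one of them is in $F$, or if
one is a word that extends the other by one letter. For all names $a$, $A$ and
$R$, put $a^\J = a^\I$, $A^\J = \pi^{-1}(A^\I)$ and
\[
R^\J = \{ (u,v) \mid u, v \text{ are adjacent and } (\pi(u),\pi(v)) \in R^\I \}.
\]
For all $u \in \Delta^\J$ and $y \in \Delta^\I$, some $v$ adjacent to $u$ has
$\pi(v) = y$. Each named element is its own only preimage. By induction on
concepts, $C^\J = \pi^{-1}(C^\I)$. Role inclusions and assertions are preserved
as well, so $\J$ is a model of $\Kb^\circ$. It is a countermodel because $\pi$ is
a homomorphism.

Let $u$ and $v$ be different classes of $\J$. If both are in $F$, then by (C1)
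some $y$ is a member of exactly one of them in $\I$. Any preimage of $y$
separates them in $\J$.

Otherwise we may assume that $u$ is a word. By (C2), $u$ has a member of the
form $uy$. If $uy$ is not a member of $v$, we are done. If it is, then $v$ is
adjacent to $uy$, so either $v \in F$ or $v = uyz$ for some letter $z$. In the
first case $uyy$ is a member of $v$. In the second case $v$ has a member
$uyzy'$, by (C2). Neither word is adjacent to $u$, so neither is a member of
$u$. \qed
\end{proof}

\begin{lemma}\label{lem:coretest}
Given $\Kb$, $q$ and $s \ge 1$, it is decidable whether $\Kb^\circ$ has a
countermodel with a core of size $s$.
\end{lemma}

\begin{proof}
Take new individuals $f_1, \ldots, f_s$ and write $F$ for
$\{f_1\} \sqcup \ldots \sqcup \{f_s\}$. Add to $\Kb^\circ$ the assertions
$f_i \neq f_j$ for $i < j$, the assertion $F(a)$ for each individual $a$ of
$\Kb$, and the axiom $\Class \sqcap \neg F \sqsubseteq \exists\has.\neg F$.
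For each pair $i < j$, also add one of the four assertions
\[
\begin{array}{l@{\qquad}l}
(\neg\Class)(f_i), & (\exists\has.\forall\has^-.\neg\{f_j\})(f_i), \\
(\neg\Class)(f_j), & (\exists\has.\forall\has^-.\neg\{f_i\})(f_j).
\end{array}
\]
The required countermodel exists if and only if one of these finitely many
$\ALCHOI$ knowledge bases has a countermodel. Apply Theorem~\ref{thm:ceo}. \qed
\end{proof}

In an extensional model of $\Kb^\circ$, let $H_0$ be the set of named elements,
and put
\[
H_{k+1} = H_k \cup \{ x \mid x \text{ is a class whose members all lie in } H_k \},
\qquad H = \textstyle\bigcup_k H_k .
\]
Let $t_0$ be the number of individuals of $\Kb$, and let
$t_{k+1} = t_k + 2^{t_k}$. By extensionality, $|H_k| \le t_k$.

\begin{proof}[of Theorem~\ref{thm:dec}(a)]
Add the axiom $\top \sqsubseteq \Lev_n$ to $\Kb$. By Lemma~\ref{lem:collapse},
we have to decide whether $\Kb^\circ$ now has an extensional countermodel.

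Consider such a countermodel. Every element of $H$ that is not named is a class
whose members all lie in $H$. By induction on $k$, every element of $H$ that
satisfies $\Lev_k$ is therefore in $H_k$. So $H = H_n = H_{n+1}$, and $H_n$ is a
core of size at most $t_n$. Conversely, a countermodel with a core gives an
extensional one by Lemma~\ref{lem:unravel}. It suffices to run the test of
Lemma~\ref{lem:coretest} for $s = 1, \ldots, t_n$. \qed
\end{proof}

\begin{corollary}\label{cor:plain}
If the reserved names occur neither in $\Kb$ nor in $q$, then $\Kb \models q$ is
decidable.
\end{corollary}

\begin{proof}
Let the Mbox have $n$ axioms, and take a set countermodel. Keep as classes only
the interpretations of the individuals in the Mbox, and delete the $\has$-edges
that leave other elements. This gives an extensional countermodel of $\Kb^\circ$
of height at most $n$. Apply Lemma~\ref{lem:collapse} and
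Theorem~\ref{thm:dec}(a). \qed
\end{proof}

\subsection{Forests}

The two remaining parts use an unravelling in which each node has a bounded
number of children and of links to roots. Write the concept inclusions of
$\Kb^\circ$ in the form $\top \sqsubseteq C$, and put all concepts in negation
normal form. Let $\mathit{cl}$ consist of their subconcepts and the concept
names of $q$.

Fix a model $\I$ of $\Kb^\circ$. The \emph{type} $\tp(x)$ is the set of concepts
in $\mathit{cl}$ that $x$ satisfies. The \emph{link} $\lk(x,y)$ is the set of
roles that hold from $x$ to $y$, among the role names of $\Kb^\circ$ and $q$ and
their inverses. Let $\exists R_1.C_1, \ldots, \exists R_b.C_b$ be the
existential concepts in $\mathit{cl}$. \emph{Witness functions} are functions
$g_0, \ldots, g_b$ on $\Delta^\I$ such that, for $i \ge 1$, $g_i(x)$ is an
$R_i$-successor of $x$ in $C_i^\I$ whenever there is one. The function $g_0$ is
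arbitrary for now.

\begin{definition}[Forest]\label{def:forest}
Fix witness functions and the following data:
\begin{itemize}
\item a finite set $F \subseteq \Delta^\I$ that contains the named elements;
\item a type-preserving map $\rho$ from $\Delta^\I \setminus F$ to itself;
\item for each $f \in F$, a finite set $Z_f \subseteq \Delta^\I \setminus F$
that contains all $g_i(f) \notin F$.
\end{itemize}
The \emph{forest} $\U$ is the following interpretation, in which every node
carries an element of $\I$.
\begin{enumerate}
\item The \emph{roots} are the elements of $F$. They carry themselves and are
linked to each other as in $\I$.
\item For each $z \in Z_f$, the root $f$ has a child \emph{created for} $z$. The
child carries $\rho(z)$, and the link from $f$ to it is $\lk(f,z)$.
\item Let $u$ be a node that is not a root and carries $x$, and let
$0 \le i \le b$. If $g_i(x) \in F$, the roles in $\lk(x,g_i(x))$ are added from
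$u$ to the root $g_i(x)$. Otherwise $u$ has a child $ui$ \emph{created for}
$g_i(x)$. The child carries $\rho(g_i(x))$, and the link from $u$ to it is
$\lk(x,g_i(x))$.
\end{enumerate}
A node satisfies the same concept names as the element that it carries.
Individuals are interpreted as in $\I$.
\end{definition}

\begin{lemma}\label{lem:forest}
The forest $\U$ is a model of $\Kb^\circ$.
\end{lemma}

\begin{proof}
We show by induction on $C \in \mathit{cl}$ that a node satisfies $C$ if the
element it carries does. Only the root $a^\I$ carries $a^\I$, which settles
nominals and their negations. Every edge of $\U$ copies an edge of $\I$ between
elements of the same types, which settles universal restrictions. The witness
functions settle existential restrictions, and the other cases are immediate.
Each link of $\I$ is closed under the role inclusions, and so is a union of such
links. The assertions concern roots only. \qed
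\end{proof}

\subsection{Dropping Well-foundedness}

Without a bound on the height, the set $H$ can be infinite. We show that all but
finitely many of its elements can be replaced by elements outside $H$ without
creating a match.

\begin{lemma}[Finite Core]\label{lem:finitecore}
If $\Kb^\circ$ has an extensional countermodel, then it has a countermodel with
a core.
\end{lemma}

\begin{proof}
\emph{Step 1: saturation.}
Every structure has an $\aleph_1$-saturated elementary extension \cite{CK}. In
such an extension, every finitely satisfiable countable set of first-order
conditions on one variable, with parameters, is satisfied. An elementary
extension of an extensional countermodel is again an extensional countermodel.
It has the same sets $H_k$, because they are finite and definable.

Pass to such an extension. A class outside $H_{k+1}$ has a member outside $H_k$.
By saturation, a class outside $H$ has a member outside $H$. Choose witness
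functions as follows. If $x$ is a class outside $H$, let $g_0(x)$ be a member
outside $H$. If $x$ is a class in $H_{k+2} \setminus H_{k+1}$, let $g_0(x)$ be a
member outside $H_k$. Then, for each $k$, the following first-order statement is
true: $g_0$ sends every class outside $H_{k+1}$ to one of its members outside
$H_k$.

Now pass to an $\aleph_1$-saturated elementary extension of the structure
expanded by $g_0, \ldots, g_b$, and call it $\I$. The $g_i$ are still witness
functions, and
\begin{equation}\label{eq:g0}
g_0 \text{ sends every class outside } H \text{ to one of its members outside } H.
\end{equation}

\emph{Step 2: replacements.}
For a word $w$ over $\{0, \ldots, b\}$, define $g_w$ by $g_\varepsilon(x) = x$
and $g_{wi}(x) = g_i(g_w(x))$. Write $x \preceq_k y$ if
\begin{itemize}
\item $\tp(g_w(x)) = \tp(g_w(y))$ whenever $|w| \le k$;
\item $\lk(g_w(x),g_{wi}(x)) = \lk(g_w(y),g_{wi}(y))$ whenever $|wi| \le k$;
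\item $g_w(x) = g_w(y)$ whenever $|w| \le k$ and $g_w(x) \in H$.
\end{itemize}
The relation $\preceq_k$ is reflexive and transitive. Also, $x \preceq_{k+1} y$
implies both $x \preceq_k y$ and $g_i(x) \preceq_k g_i(y)$. Let $r \ge 1$ bound
the number of variables in a disjunct of $q$.

\smallskip
\noindent\textbf{Claim.} For all but finitely many $y \in H$ there is an
$x \notin H$ with $x \preceq_r y$.
\smallskip

Suppose that $y_1, y_2, \ldots$ are distinct exceptions. There are finitely many
types and links, and finitely many words of length at most $r$. By passing to a
subsequence, we may assume that all $y_j$ agree on the types and links in the
definition of $\preceq_r$. We may also assume that, for each such word $w$, the
sequence $(g_w(y_j))_j$ is either constant or injective. Consider the following
conditions on $x$:
\begin{itemize}
\item $x$ agrees with the $y_j$ on those types and links;
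\item $g_w(x) = g_w(y_1)$ for each $w$ whose sequence is constant;
\item $g_w(x) \notin H_k$ for each $w$ whose sequence is injective, and each $k$.
\end{itemize}
Each $H_k$ is finite. So any finitely many of these conditions are satisfied by
$y_j$ for large $j$. By saturation, some $x$ satisfies them all. The sequence for
the empty word is injective, so $x \notin H$. Also $x \preceq_r y_1$. This
contradicts the choice of $y_1$ and proves the claim.

\smallskip
\emph{Step 3: the forest and its core.}
Let $F \subseteq H$ consist of the named elements and the exceptions to the
claim. For each $y \notin F$, choose $\rho(y) \notin H$ with
$\rho(y) \preceq_r y$, taking $\rho(y) = y$ if $y \notin H$. For each ordered
pair of classes $f, f' \in F$, choose a member of $f$ that is not a member of
$f'$, if there is one. Include it in $Z_f$ unless it lies in $F$. Let $\U$ be
the resulting forest. It is a model of $\Kb^\circ$ by Lemma~\ref{lem:forest}.

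We check that $F$ is a core of $\U$. A class $u$ that is not a root carries a
class outside $H$. By \eqref{eq:g0}, the child $u0$ exists and is a member of
$u$. This proves (C2).

For (C1), let $f, f' \in F$ be different classes. Since $\I$ is extensional, we
may assume that we chose a member $z$ of $f$ that is not a member of $f'$. If
$z \in F$, it still separates them in $\U$. Otherwise the child $u$ of $f$
created for $z$ is a member of $f$. Suppose that $u$ is also a member of $f'$.
Then $f' = g_i(\rho(z))$ for some $i$, and $\has^- \in \lk(\rho(z),f')$. Since
$\rho(z) \preceq_1 z$ and $f' \in H$, we get $g_i(z) = f'$ and
$\has^- \in \lk(z,f')$. This contradicts the choice of $z$.

\smallskip
\emph{Step 4: the query has no match.}
Suppose that a disjunct of $q$ has a match in $\U$, with image $Y$. We define a
homomorphism $\mu$ from the restriction of $\U$ to $Y$ into $\I$, with respect to
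the names in $q$. This gives a match in $\I$, which is impossible.

Let $\mu$ fix the roots. Divide the other nodes of $Y$ into the components that
are connected by parent--child edges between these nodes. No edge of $\U$ joins
two different components. A component has a top node $u$, and all its nodes have
the form $uw$ with $|w| < r$. Let $y$ be the element for which $u$ was created,
and put $\mu(uw) = g_w(y)$.

Let $x_w$ be the element carried by $uw$. We have
$x_w \preceq_{r-|w|} g_w(y)$, by induction on $w$. Indeed,
$x_\varepsilon = \rho(y) \preceq_r y$, and
\[
x_{wi} = \rho(g_i(x_w)) \preceq_r g_i(x_w) \preceq_{r-|w|-1} g_{wi}(y).
\]
In particular, $x_w \preceq_1 \mu(uw)$. So $\mu$ preserves the concept names at
$uw$ and the links from $uw$ to its children in $Y$. If $uw$ is linked to a root
$f = g_i(x_w)$, then $f \in H$. Hence $g_i(\mu(uw)) = f$, and this link is
preserved too. Finally, if $u$ is a child of a root $f$, the link added when $u$
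was created is $\lk(f,y) = \lk(f,\mu(u))$. The links between roots are those of
$\I$, and there are no other edges. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:dec}(b)]
Extensionality is a first-order sentence. By the completeness theorem, the
positive instances are recursively enumerable. By Lemmas~\ref{lem:unravel} and
\ref{lem:finitecore}, an instance is negative if and only if the test of
Lemma~\ref{lem:coretest} succeeds for some $s$. So the negative instances are
recursively enumerable too. \qed
\end{proof}

\subsection{Dropping Extensionality}

We use Rabin's theorem \cite{Rabin,Thomas}. Satisfiability of monadic
second-order (MSO) sentences over finitely labelled trees of bounded degree is
decidable. Moreover, a satisfiable sentence has a \emph{regular} model, that is,
one with finitely many subtrees up to isomorphism.

\begin{proof}[of Theorem~\ref{thm:dec}(c)]
Suppose that $\I$ is a countermodel of finite height. Form the forest in which
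$F$ is the set of named elements, $\rho$ is the identity, and
$Z_f = \{g_0(f), \ldots, g_b(f)\} \setminus F$. Sending each node to the element
it carries is a homomorphism to $\I$. So this forest is a countermodel of finite
height, and each node has at most $b+1$ children.

There are finitely many possibilities for the roots and the links between them.
Fix one. Encode an interpretation of this shape as a labelled tree, by placing a
dummy node above the roots. The label of a node records its concept names, the
link from its parent and its links to the roots. All roles are then definable in
the tree. Hence an MSO sentence can state that the interpretation satisfies
$\Kb^\circ$, that $q$ has no match, and that
\begin{quote}
there is no non-empty set in which every element has a $\has$-successor, and
none in which every element has a $\has$-predecessor.
\end{quote}
The forest above satisfies this sentence.

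Conversely, suppose that the sentence is satisfiable. Take a regular model, with
$N$ subtrees up to isomorphism. A $\has$-path does not repeat a node, so it
visits each root at most once. Away from the roots it follows parent--child
edges. Each such stretch therefore consists of an ascending part followed by a
descending part. Suppose that one of these parts has more than $N$ nodes. Then
two of its nodes have isomorphic subtrees, and the segment between them repeats
downwards forever. This gives an infinite forward or backward $\has$-path, which
the sentence excludes. Hence the lengths of $\has$-paths are bounded, and we have
a countermodel of finite height.

It suffices to test these finitely many sentences for satisfiability. \qed
\end{proof}

\section{Expressive Power and Undecidability}

In this section we combine the two halves of the paper. We need one standard
consequence of Fagin's theorem \cite{Fagin}. That theorem says that an
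isomorphism-closed class of finite structures is in NP if and only if it consists
of the reducts of the finite models of a first-order sentence.

\begin{lemma}\label{lem:fagin}
Let $Q$ be closed under homomorphisms and have a recursively enumerable
complement. Then there is a sentence $\varphi$ of the form \eqref{eq:phi} such
that $\Db \notin Q$ if and only if $\Db$ has a homomorphism to a finite model of
$\varphi$.
\end{lemma}

\begin{proof}
Fix a machine that lists the databases outside $Q$. Let $\mathcal{C}$ be the
class of finite $\Sigma$-structures $\B$ whose set of true atomic facts over
$\Sigma$ is isomorphic to a database listed within $|\B|$ steps. This class is in
NP. By Fagin's theorem, it consists of the $\Sigma$-reducts of the finite models
of a relational sentence. Using Skolem normal form, with new relation symbols for
subformulas, and adding dummy variables, we may give this sentence the form
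\eqref{eq:phi}.

If $\Db \notin Q$, then adding enough isolated elements to $\Db$ gives a
structure in $\mathcal{C}$. Conversely, a homomorphism from $\Db$ to a structure
in $\mathcal{C}$ gives a homomorphism to a database outside $Q$. Since $Q$ is
closed under homomorphisms, $\Db \notin Q$. \qed
\end{proof}

We can now state the main result.

\begin{theorem}[Expressive Power]\label{thm:main}
For every schema $\Sigma$ and every set $Q$ of $\Sigma$-databases, the following
are equivalent.
\begin{enumerate}
\item $Q$ is closed under homomorphisms, and its complement is recursively
enumerable.
\item $Q$ is expressed by a $\Litein$ knowledge base and a CQ.
\item $Q$ is expressed by an $\ALCMin$ knowledge base and a UCQ.
\item $Q$ is expressed by an $\BIG$ knowledge base and a UCQ.
\end{enumerate}
In 2 and 3 the Mbox can be empty. In 2 the query can be chosen without reserved
names.
\end{theorem}

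\begin{proof}
Assume 1, and take $\varphi$ from Lemma~\ref{lem:fagin}. By
Theorem~\ref{thm:correct}, $\Db \notin Q$ if and only if $\Theta_\varphi$ has a
solution for $\Db$. Lemma~\ref{lem:translate} now gives 2 and 3. Each of these
implies 4.

Assume that $(\Kb,q)$ expresses $Q$ as in 4. Let $f$ be a homomorphism from
$\Db$ to $\Db'$, and let $\I$ be a set countermodel of $\Kb \cup \Db'$.
Interpreting each individual $a$ of $\Db$ as $f(a)^\I$ gives a set countermodel
of $\Kb \cup \Db$. So $Q$ is closed under homomorphisms. Moreover,
$\Db \notin Q$ if and only if, for some $n$, there is a set countermodel of
$\Kb \cup \Db$ with domain contained in $S_n$. For each $n$ this is decidable by
Theorem~\ref{thm:dec}(a). So the complement of $Q$ is recursively
enumerable. \qed
\end{proof}

\begin{corollary}[Undecidability]\label{cor:undec}
Entailment of UCQs in $\BIG$ is $\Pi^0_1$-complete. There are a fixed $\Litein$
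knowledge base $\Kb$ and a fixed CQ $q$ such that deciding
$\Kb \cup \Db \models q$ is $\Pi^0_1$-complete for databases $\Db$ over one role
name. The same holds for a fixed $\ALCMin$ knowledge base and a fixed UCQ.
\end{corollary}

\begin{proof}
Membership in $\Pi^0_1$ follows from Theorem~\ref{thm:dec}(a). For hardness, let
$Y$ be a $\Sigma^0_1$-complete set of primes, and let $\Db_p$ be the directed
cycle of length $p$. Let $Q$ consist of the databases that have no homomorphism
to any $\Db_p$ with $p \in Y$. This property satisfies condition 1 of
Theorem~\ref{thm:main}. There is a homomorphism from $\Db_p$ to $\Db_{p'}$
exactly when $p'$ divides $p$. So, for a prime $p$, we have $\Db_p \in Q$ if and
only if $p \notin Y$. \qed
\end{proof}

\begin{remark}
We note three consequences of these results and their proofs.
\begin{itemize}
\item The entailed queries are not recursively enumerable. So no calculus with
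finite, mechanically checkable proofs is sound and complete for them.
\item The models constructed in \cite{MRS} need no more levels than there are
axioms in the Mbox. For the fixed pairs of Corollary~\ref{cor:undec}, no
computable function of $\Db$ bounds the number of levels needed by a
countermodel. Such a bound would give a decision procedure by
Theorem~\ref{thm:dec}(a).
\item Lemmas~\ref{lem:translate}, \ref{lem:rigid} and \ref{lem:sound} use
well-foundedness but not the finite bound on ranks, and
Lemma~\ref{lem:complete} gives finite solutions. Hence $\Pi^0_1$-hardness also
holds if domains may contain well-founded sets of any rank, and if only finite
set models are allowed.
\end{itemize}
\end{remark}

\section{Related Work}

The semantics studied here is due to Motz, Rohrer and Severi \cite{MRS15}, and
our starting point is the complexity analysis of Mart\'inez, Rohrer and Severi
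\cite{MRS}. Motik proved that unrestricted use of the built-in vocabulary of OWL
Full leads to undecidability, and proposed decidable contextual and HiLog
semantics \cite{Motik}. Our proof uses only a concept for classes and a role for
instances, and no vocabulary that describes concept constructors.

Kubincov\'a, Kl'uka and Homola introduced a freely usable instance role for
$\mathcal{SROIQ}$ under an intensional semantics, and obtained decidability by a
reduction \cite{KKH16}. The translation $\Kb^\circ$ follows that idea. Giordano
and Policriti added membership and power sets to $\ALC$, over a set theory with
neither extensionality nor foundation \cite{GP19}. Queries with meta-modelling
were studied by De Giacomo, Lenzerini and Rosati \cite{DLR11} and by Lenzerini,
Lepore and Poggi \cite{LLP16}, again with classes that are not determined by
their instances. Other approaches fix the layers in advance \cite{OWLFA,HKSV14}.
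For our logics, Theorem~\ref{thm:dec}(a) and Corollary~\ref{cor:undec} show that
a bound on the number of layers makes the difference between decidability and
undecidability.

Query answering over lightweight ontologies is known to become undecidable when
inequalities or negation are added to the queries \cite{Rosati,GIKK15,MO26}. In
those results entailment is first-order, and hence recursively enumerable. Our
queries are positive, and inequality is recovered from the semantics by
Lemma~\ref{lem:rigid}. That extensionality and foundation lend unexpected
strength to simple formulas is familiar from computable set theory; an example is
the formulation of infinity by Parlamento and Policriti \cite{PP88}.

Bienvenu, ten Cate, Lutz and Wolter showed that $\ALC$ with UCQs has the
expressive power of monadic disjunctive Datalog \cite{BCLW}. The form of
Theorem~\ref{thm:main} is modelled on two results about existential rules. These
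rules express exactly the recursively enumerable properties that are closed under
homomorphisms \cite{RT15}, and those with a terminating standard chase express
exactly the decidable ones \cite{BCKRT}. Theorem~\ref{thm:main} gives a language
for the co-recursively enumerable ones.

In Theorem~\ref{thm:dec}(b), the plan of enumerating both proofs and finite
descriptions of countermodels follows Rudolph and Glimm \cite{RG10}. They also
have to control infinitely many elements that behave like nominals. The
subsequence argument in Lemma~\ref{lem:finitecore} is a form of the infinite
sunflower lemma.

\section{Conclusions and Future Work}

Meta-modelling with well-founded sets has decidable query entailment, up to
$\ALCHOI$, as long as it is confined to the Mbox (Corollary~\ref{cor:plain}).
Once an ontology can speak about anonymous classes and their members, even
lightweight axioms and one conjunctive query express every co-recursively
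enumerable property that is closed under homomorphisms. Extensionality,
well-foundedness and the unbounded number of levels are each needed for
undecidability. For a reasoner, the most direct remedy is to ask the user for a
bound on the number of levels. Such a bound keeps the set semantics and still
allows levels to be mixed freely.

We have not determined the complexity of the three problems in
Theorem~\ref{thm:dec}. Our procedure for (a) is non-elementary, and our proof of
(b) gives no bound. Our lightweight ontologies use role inclusions, and we do not
know whether the result for $\Lite$ holds without them. The exact degree of
unsolvability over well-founded sets of arbitrary rank is also left open.

\end{document}
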